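# A Short Proof of the Level Set Characterization of M-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura proved that a function on the integer lattice with nonempty effective domain is M-convex exactly when all level sets of all its linear perturbations have a weak exchange property. We give a short, self-contained proof that does not pass through the local exchange theorem.

**Keywords:** M-convex function, valuated matroid, exchange property, level set.

## 1 Result

M-convex functions are Murota's generalization [3] of the valuated matroids of Dress and Wenzel [2] to the integer lattice. Fix a finite set $V$, and write $\chi_w$ for the unit vector of $w \in V$. For $z \in \mathbf{Z}^V$, put

$$\mathrm{supp}^+(z) = \{w \mid z(w) > 0\}, \quad \mathrm{supp}^-(z) = \{w \mid z(w) < 0\}, \quad \|z\| = \sum_{w \in V} |z(w)|.$$

A function $f : \mathbf{Z}^V \to \mathbf{R} \cup \{+\infty\}$ is *M-convex* if its effective domain $\mathrm{dom}\, f = \{x \mid f(x) < +\infty\}$ is nonempty and the following holds:

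**(M-EXC)** For all $x, y \in \mathrm{dom}\, f$ and $u \in \mathrm{supp}^+(x-y)$, some $v \in \mathrm{supp}^-(x-y)$ satisfies

$$f(x) + f(y) \geq f(x - \chi_u + \chi_v) + f(y + \chi_u - \chi_v). \tag{1}$$

For $p \in \mathbf{R}^V$ and $\alpha \in \mathbf{R}$, linear perturbations and level sets are written as

$$f[p](x) = f(x) + \sum_{w \in V} p(w)x(w), \qquad \mathrm{L}(f,\alpha) = \{x \in \mathbf{Z}^V \mid f(x) \leq \alpha\}.$$

When $\mathrm{dom}\, f$ is a bounded integral base polyhedron, M-convexity can be recognized from the sets of minimizers of the functions $f[p]$ [3, Theorem 4.4]. Shioura [7] found a counterpart for level sets. It uses two properties of a set $S \subseteq \mathbf{Z}^V$:

**(EXC)** For all $x, y \in S$ and $u \in \mathrm{supp}^+(x-y)$, there is $v \in \mathrm{supp}^-(x-y)$ such that $S$ contains at least one of $x - \chi_u + \chi_v$ and $y + \chi_u - \chi_v$.

**(EXC$_\mathrm{w}$)** For all distinct $x, y \in S$, there are $u \in \mathrm{supp}^+(x-y)$ and $v \in \mathrm{supp}^-(x-y)$ such that $S$ contains at least one of $x - \chi_u + \chi_v$ and $y + \chi_u - \chi_v$.

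**Theorem 1** ([7, Theorem 2]). *Let $f : \mathbf{Z}^V \to \mathbf{R} \cup \{+\infty\}$ have nonempty effective domain. Then (i), (ii) and (iii) are equivalent.*

*(i) $f$ is M-convex.*

*(ii) (EXC) holds for $\mathrm{L}(f[p],\alpha)$ whenever $p \in \mathbf{R}^V$ and $\alpha \in \mathbf{R}$.*

*(iii) (EXC$_\mathrm{w}$) holds for $\mathrm{L}(f[p],\alpha)$ whenever $p \in \mathbf{R}^V$ and $\alpha \in \mathbf{R}$.*

This theorem later became part of the theory of quasi M-convex functions [4, 6]. Its substance is the implication (iii) $\Longrightarrow$ (i), which is proved in [7] in two stages. First, an exchange inequality is verified for $\|x-y\| = 4$, in four cases, the last with three subcases. Second, it is extended to all pairs by a strengthened form of Murota's local exchange theorem [3, Theorem 3.1], which needs a separate induction. A later account of that induction, for set functions, is [5, Lemma 3.4].

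This note replaces both stages by one short lemma: if $x, y$ is a closest pair at which (M-EXC) fails, then some $f[p]$ has a level set that meets the box spanned by $x$ and $y$ in exactly these two points. We use no earlier result.

Several ingredients are borrowed. Taking a closest failing pair and encoding the failure in a vector $p$ comes from Murota's proof of the local exchange theorem, as adapted in [7, Appendix]. The normalization $f[p](x) = f[p](y)$ is used in [7] at distance four, and the two easy implications are proved here as they are there. The step that appears to be new is to minimize $f[p]$ over the whole box with $x$ and $y$ removed, and to exchange the minimizer with $x$ and with $y$. This treats all distances at once.

## 2 Proof of Theorem 1

We begin with some terminology and the lemma. The box spanned by $x, y \in \mathbf{Z}^V$ is the finite set

$$[x,y] = \{z \in \mathbf{Z}^V \mid \min\{x(w),y(w)\} \leq z(w) \leq \max\{x(w),y(w)\} \ (w \in V)\}.$$

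It contains both vectors on the right of (1). If $z \in [x,y]$, then $\|x-z\| + \|z-y\| = \|x-y\|$, the boxes $[x,z]$ and $[z,y]$ lie in $[x,y]$, and $\mathrm{supp}^-(x-z)$ and $\mathrm{supp}^-(z-y)$ lie in $\mathrm{supp}^-(x-y)$.

Call $(x,y,u)$ a *violation*, of *length* $\|x-y\|$, if $x, y \in \mathrm{dom}\, f$, $u \in \mathrm{supp}^+(x-y)$, and (1) fails for every $v \in \mathrm{supp}^-(x-y)$. Thus (M-EXC) says that there is no violation. We note three facts.

(a) $f$ and $f[p]$ have the same violations, because linear terms cancel in (1).

(b) Distinct $x, y \in \mathrm{dom}\, f$ with $x \geq y$ give a violation, because there is no $v$ to choose.

(c) No violation has $x - y = \chi_s - \chi_t$, because then $u = s$, and $v = t$ gives equality in (1).

**Lemma 2.** *Let $(x,y,u)$ be a shortest violation of $f : \mathbf{Z}^V \to \mathbf{R} \cup \{+\infty\}$, and put $Z = [x,y] \setminus \{x,y\}$. Then there is $p \in \mathbf{R}^V$ such that*

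$$f[p](z) > \max\{f[p](x), f[p](y)\} \qquad (z \in Z).$$

*Proof.* For each $v \in \mathrm{supp}^-(x-y)$, the failure of (1) lets us choose a real number $p(v)$ with

$$f(x) - f(x - \chi_u + \chi_v) < p(v) < f(y + \chi_u - \chi_v) - f(y),$$

where the lower bound may be $-\infty$ and the upper bound $+\infty$. Set the other components of $p$ to zero, with one exception: if $\mathrm{supp}^+(x-y) \neq \{u\}$, pick $w \neq u$ in this set and choose $p(w)$ so that $f[p](x) = f[p](y)$. This is possible since $x(w) \neq y(w)$. Write $g = f[p]$. As $p(u) = 0$, we have

$$g(x - \chi_u + \chi_v) > g(x), \quad g(y + \chi_u - \chi_v) > g(y) \qquad (v \in \mathrm{supp}^-(x-y)). \tag{2}$$

If $Z \cap \mathrm{dom}\, f = \emptyset$, we are done. Otherwise it suffices to prove the inequality for a minimizer $z$ of $g$ on $Z$. Both $\|x-z\|$ and $\|z-y\|$ are smaller than $\|x-y\|$.

**Claim:** If $z(u) < x(u)$, then $g(z) > g(x)$. If $z(u) > y(u)$, then $g(z) > g(y)$.

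Let $z(u) < x(u)$. The triple $(x,z,u)$ is too short to be a violation. By (a), some $v \in \mathrm{supp}^-(x-z)$ therefore satisfies

$$g(x) + g(z) \geq g(x - \chi_u + \chi_v) + g(z'), \qquad z' = z + \chi_u - \chi_v \in [x,y].$$

By (2) we get $g(z') < g(z)$, so $z' \notin Z$. Since $z'(u) > y(u)$, this forces $z' = x$, which proves the first assertion. If $z(u) > y(u)$, the triple $(z,y,u)$ likewise gives $z'' = z - \chi_u + \chi_v \in [x,y]$ with $g(z) + g(y) \geq g(z'') + g(y + \chi_u - \chi_v)$. Then $g(z'') < g(z)$ and $z''(u) < x(u)$, so $z'' = y$. [End of Claim]

At least one part of the Claim applies, since $x(u) > y(u)$. If $\mathrm{supp}^+(x-y) \neq \{u\}$, one part is enough, because $g(x) = g(y)$. If $\mathrm{supp}^+(x-y) = \{u\}$, both parts apply: otherwise $z \geq x$ or $y \geq z$, and (b) gives a shorter violation. ∎

The three implications now follow.

(i) $\Longrightarrow$ (ii): Take $x, y \in \mathrm{L}(f[p],\alpha)$ and $u \in \mathrm{supp}^+(x-y)$. By (a), inequality (1) holds for $f[p]$ with some $v \in \mathrm{supp}^-(x-y)$. Its left side is at most $2\alpha$, so one of the two terms on its right is at most $\alpha$.

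(ii) $\Longrightarrow$ (iii): Let $x, y$ be distinct points of a level set. The conclusion of (EXC$_\mathrm{w}$) is symmetric in $x$ and $y$, so we may assume $\mathrm{supp}^+(x-y) \neq \emptyset$. Apply (EXC) with any $u$ in this set.

(iii) $\Longrightarrow$ (i): Suppose that $f$ has a violation, and let $(x,y,u)$ be a shortest one. Take $p$ from Lemma 2 and put $\alpha = \max\{f[p](x), f[p](y)\}$. Then

$$\mathrm{L}(f[p],\alpha) \cap [x,y] = \{x,y\}.$$

By (EXC$_\mathrm{w}$), this intersection contains $x - \chi_s + \chi_t$ or $y + \chi_s - \chi_t$ for some $s \in \mathrm{supp}^+(x-y)$ and $t \in \mathrm{supp}^-(x-y)$. Either way $x - y = \chi_s - \chi_t$, contradicting (c). This completes the proof of Theorem 1. ∎

**Remark 1.** The last argument uses only the following consequence of (iii), which is therefore a fourth equivalent condition:

*(iv) Whenever $x \neq y$ and $\mathrm{L}(f[p],\alpha) \cap [x,y] = \{x,y\}$ for some $p$ and $\alpha$, the vector $x - y$ has the form $\chi_s - \chi_t$.*

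For subsets of $\{0,1\}^V$, a pair that is alone in its box is called an *isolated antipode* by Calvert, Dermenjian, Fink and Smith [1]. They use this notion, together with a local condition, to characterize matroids and strong $\Delta$-matroids. □

**Remark 2.** The local exchange theorem on which [7] relies was not needed above, but it too follows quickly from Lemma 2. The derivation is in the Appendix.

**Theorem 3** ([7, Theorem 3]). *Let $f : \mathbf{Z}^V \to \mathbf{R} \cup \{+\infty\}$ have a nonempty effective domain with property (EXC$_\mathrm{w}$). Then $f$ is M-convex if and only if all $x, y \in \mathrm{dom}\, f$ with $\|x-y\| = 4$ satisfy (1) for some $u \in \mathrm{supp}^+(x-y)$ and $v \in \mathrm{supp}^-(x-y)$.* □

## Appendix: Proof of Theorem 3

By (EXC$_\mathrm{w}$), distinct $a, b \in \mathrm{dom}\, f$ have $\mathrm{supp}^+(a-b) \neq \emptyset$ and $\|a-b\| \geq 2$. The "only if" part is then immediate from (M-EXC).

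For the converse, suppose that $(x,y,u)$ is a shortest violation, and take $Z$ and $g = f[p]$ from Lemma 2. By (EXC$_\mathrm{w}$) and (c), the set $Z$ meets $\mathrm{dom}\, f$. Let $z$ minimize $g$ on $Z$.

If one of the pairs $(x,z)$ and $(z,y)$ is at distance greater than two, call it $(a,b)$. Otherwise $\|x-y\| = 4$, and we put $(a,b) = (x,y)$. By minimality of the violation in the first case, and by hypothesis in the second, there are $s \in \mathrm{supp}^+(a-b)$ and $t \in \mathrm{supp}^-(a-b)$ with

$$g(a - \chi_s + \chi_t) + g(b + \chi_s - \chi_t) \leq g(a) + g(b) < 2g(z).$$

The strict inequality comes from Lemma 2. Since $\|a-b\| > 2$, both vectors on the left lie in $[a,b] \setminus \{a,b\} \subseteq Z$. This contradicts the choice of $z$. ∎
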